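# The Forster Transform under Vanishing Noise and Its Cost for K-FAC

Claude

*Autonomous unpublished manuscript*

## Abstract

On wide ReLU networks, K-FAC converges as fast as exact natural gradient descent once the inputs have been Forster transformed. A single rare feature can prevent this transform from existing, and the suggested remedy is an infinitesimal random perturbation. We determine what that remedy does. For every full-rank dataset, the transformed data converge as the noise level $\sigma$ tends to zero, and one subspace $V$ governs the limit. Inputs in $V$ receive noise of order one, while inputs outside $V$ lose their component along $V$. The condition number of the transform is $\Theta(\sigma^{-\alpha})$ for an explicit $\alpha\in\{0,\frac12,\frac23,\dots\}\cup\{1\}$. Distinct examples can merge in the limit. If their labels differ, K-FAC needs width $\Theta(\sigma^{-4})$ to keep its fast rate, and for one merging pair we find the exact threshold. Even when nothing merges, the preprocessing can make a linear target unlearnable.

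## 1 Introduction

K-FAC (Martens and Grosse, 2015) makes natural gradient descent (NGD) affordable by replacing the Fisher matrix with a Kronecker product. Zhang, Martens and Grosse (2019) analyzed it on overparameterized two-layer ReLU networks. Their rate depends on the condition number of $X^\top X$, where $X$ is the matrix of normalized inputs. They remove this dependence with the transform of Forster (2002), a linear map followed by normalization that makes $X^\top X$ a multiple of the identity.

The transform does not always exist. With $n$ examples in dimension $d$, it fails as soon as some feature is nonzero in fewer than $n/d$ examples. Zhang et al. (2019, Remark 5) point out that an infinitesimal random perturbation restores existence.

What dataset does the network then see? Small noise does not imply a small effect, because the transform may blow up as the noise vanishes. We answer this question and work out the consequences for training. Our contributions are as follows.

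- We give the vanishing-noise limit of the Forster transform for every full-rank dataset.
- We determine the exact exponent at which the transform blows up. It never exceeds $1$, whereas the best published bound we know on this exponent is $O(d)$.
- We show that width $O(\sigma^{-4})$ suffices for fast convergence of K-FAC, and that this order is necessary when differently labeled examples merge. For one merging pair, with label gap $\Delta$ and distance $\theta\asymp\sigma$, there is a phase transition at width $8\pi\Delta^2/(\nu^2\theta^4)$, where $\nu$ is the initialization scale.
- We prove a lower bound on the test error that no increase in width removes.

## 2 Related Works

Our network model is that of Du et al. (2019) and Zhang et al. (2019). Karakida and Osawa (2020) extended the use of the Forster transform to deep networks. Neither K-FAC paper examines the effect of the perturbation. Wadia et al. (2021) showed that whitening can harm generalization by removing second-moment information. Our mechanism is different and persists when $n\gg d$.

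Forster position also appears as radial isotropic position (Barthe, 1998) and as Tyler's (1987) M-estimator. Hamilton and Moitra (2019) use a small perturbation to ensure that it exists, while Diakonikolas, Kane and Tzamos (2021) restrict to a subspace. The closest quantitative result is Theorem 3 of Jambulapati, Li and Tian (2025). Under small Gaussian noise and for $n>Cd$ with $C>1$, it bounds the ratio of the row scalings by $\sigma^{-O(d)}$. That bound is uniform over datasets. Our constants depend on the dataset, but we obtain the exact exponent and the limit itself.

Subspaces that contain too many points are central to robust subspace recovery (Hardt and Moitra, 2013; T. Zhang, 2016; Lerman and Zhang, 2026) and to the breakdown of Tyler's estimator (Dümbgen and Tyler, 2005). The preprint arXiv:2612.50700 studies Tyler's iteration with one critical subspace, which is an instance of our case $L=2$ below.

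Several of our tools are borrowed. The rescaling in Theorem 1 resembles a step of Langton's (1975) semistable reduction. What we add is that one step suffices for generic noise, if it is taken along the right subspace. That subspace belongs to the principal partition of the data matroid (Fujishige, 2009). We use Barthe's objective and its entropy dual (Straszak and Vishnoi, 2019). The fractional exponents are analogous to those of perturbed Jordan blocks (Lidskii, 1966).

## 3 Limit Analysis of the Forster Transform

Let $n>d\ge2$ and $c=d/n$. A *Forster transform* of an $n\times d$ matrix with nonzero rows $q_i$ is an invertible matrix $A$ such that
$$c\sum_{i=1}^n z_iz_i^\top=I,\qquad z_i=\frac{Aq_i}{\|Aq_i\|}.\tag{1}$$

Throughout, $X$ has rank $d$ and unit rows $x_i$. We fix a noise matrix $\Xi$, with rows $\xi_i$, outside a Lebesgue-null set that depends on $X$. Our results therefore hold almost surely for any noise with a density.

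For small $\sigma>0$, the matrix $X+\sigma\Xi$ has a Forster transform $A_\sigma$, unique up to scale and a left orthogonal factor. Let $Z_\sigma$ have the resulting $z_i$ as its rows. Asymptotic notation refers to $\sigma\to0$, with constants that may depend on $X$ and $\Xi$.

**Definition 1 (Excess).** The excess of a subspace $U$ is $\mathrm{ex}(U)=c\,\#\{i:x_i\in U\}-\dim U$. We call $U$ *overfull* if $\mathrm{ex}(U)>0$.

Taking the trace of (1) over $AU$ shows that an overfull subspace rules out a Forster transform of $X$.

**Condition 1 (Unique maximizer).** Exactly one subspace maximizes the excess.

**Remark 1.** Both $\{0\}$ and $\mathbb R^d$ have excess zero, so Condition 1 makes the maximizer overfull. Conversely, Condition 1 holds whenever an overfull subspace exists and $\gcd(n,d)=1$. Indeed, the excess is supermodular, so two maximizers would yield two nested ones. Their dimensions would differ by a multiple of $d$, which is impossible.

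**Theorem 1 (Vanishing-noise limit).** *Let $V$ maximize the excess, let $P$ be the orthogonal projection onto $V$, and let $P^\perp=I-P$. Define $\bar X$ by*
$$\bar x_i=\begin{cases}x_i+P^\perp\xi_i,&x_i\in V,\\ P^\perp x_i,&x_i\notin V.\end{cases}$$

*(a) The matrix $Z_\sigma Z_\sigma^\top$ converges, and its limit depends on $(X,\Xi)$ only through $\bar X$. If no subspace is overfull, the limit does not depend on $\Xi$.*

*(b) Under Condition 1, $\bar X$ has a Forster transform $\bar A$, and $A_\sigma$ can be normalized so that*
$$A_\sigma=\bar A_\sigma\,(P+\sigma^{-1}P^\perp),\qquad \bar A_\sigma\to\bar A,\qquad z_i\to\frac{\bar A\bar x_i}{\|\bar A\bar x_i\|}.$$
*In this case the limit of $Z_\sigma Z_\sigma^\top$ depends on the noise: it changes when $\Xi$ is replaced by $-\Xi$.*

**Proof Sketch.** Stretching $V^\perp$ by $1/\sigma$ and rescaling the rows leaves $Z_\sigma Z_\sigma^\top$ unchanged, and makes the data converge to $\bar X$. Maximality of $V$ implies that $\bar X$ has no overfull subspace. An entropy formula shows that Forster position extends continuously to such datasets. Appendix B gives the details.

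We use the following standard assumption where indicated.

**Assumption 1.** No two rows of $X$ are parallel.

We say that $x_i,x_j\notin V$ *merge* if $P^\perp x_i$ is a positive multiple of $P^\perp x_j$.

**Corollary 1.** *Under Condition 1 and Assumption 1, $z_i$ and $z_j$ ($i\ne j$) have parallel limits if and only if $x_i,x_j\notin V$ and $P^\perp x_i\parallel P^\perp x_j$. If $x_i$ and $x_j$ merge, then $\|z_i-z_j\|/\sigma$ has a finite positive limit.*

**Example (A rare feature).** Let $d\ge3$. Suppose the last feature is positive in $q$ examples, where $2\le q<n/d$, and zero in the rest. Let the rest be in general position within their hyperplane $V$. Then $\mathrm{ex}(V)=1-cq>0$. Any other proper nonzero subspace $U$ contains at most $\dim U-1+q$ inputs and has negative excess. So Condition 1 holds, and all $q$ examples converge to the same point, whatever their other features are.

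### 3.1 Growth of the Transform

Suppose no subspace is overfull. Call $I\subseteq[n]$ *tight* if the rows indexed by $I$ have rank $c|I|$. By submodularity of rank, tight sets are closed under union and intersection. Let $T(j)$ be the smallest tight set containing $j$. The *depth* of $X$ is the largest $L$ for which there is a chain $T(j_1)\subsetneq\dots\subsetneq T(j_L)$.

**Theorem 2 (Exact exponent).** *The condition number of $A_\sigma$ and the largest ratio between the row scalings $\|A_\sigma(x_i+\sigma\xi_i)\|$ are both $\Theta(\sigma^{-\alpha})$, where*
$$\alpha=\begin{cases}1,&\text{if some subspace is overfull},\\ 1-1/L,&\text{if none is and } X \text{ has depth } L.\end{cases}$$

Every such exponent occurs. For depth $L\ge 2$, take $d=L$ and two generic inputs supported on the first $l$ coordinates, for each $l\le L$. The proof of Theorem 2 is in Appendix C.

## 4 Optimizing Overparameterized Networks on the Transformed Data

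### 4.1 Notation

We write $M^+$ for the Moore–Penrose inverse, $\odot$ for the Hadamard product, $\mathbb I\{\cdot\}$ for an indicator, and $\phi$ for the ReLU. From now on, probabilities and the symbols $O_{\mathbb P},o_{\mathbb P}$ refer to the network initialization. The noise $\Xi$ stays fixed.

### 4.2 Problem Setup

Consider the network
$$f(W,z)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top z),$$
with independent $w_r(0)\sim\mathcal N(0,\nu^2I)$ and independent uniform signs $a_r$. Only $W\in\mathbb R^{m\times d}$ is trained. Put $u_i=f(W,z_i)$ and $e=u-y$, and let $S_{ir}=m^{-1/2}a_r\mathbb I\{w_r^\top z_i\ge0\}$.

The K-FAC direction is $(S^\top S)^+S^\top\mathrm{diag}(e)Z(Z^\top Z)^{-1}$. For $Z=Z_\sigma$ and step size $\eta n/d$, the update is therefore
$$W(k+1)=W(k)-\eta\,S(k)^+\,\mathrm{diag}(e(k))\,Z.\tag{2}$$
We fix $\eta\in(0,1]$, $\nu>0$ and the labels $y$, and allow constants to depend on them. The width $m$ may vary with $\sigma$.

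### 4.3 The Required Width

**Theorem 3 (Width for K-FAC).** *Let Assumption 1 hold and let $\delta\in(0,1)$. There is a constant $C$ such that the following hold for small $\sigma$.*

*(a) If $m\ge C\sigma^{-4\alpha}$, then with probability at least $1-\delta$,*
$$\|e(k)\|\le(1-\eta/2)^k\|e(0)\|\quad\text{for all }k.\tag{3}$$

*(b) If Condition 1 holds and the vectors $P^\perp x_i$ with $x_i\notin V$ are pairwise nonparallel, then $m\ge C$ suffices for the same conclusion.*

*(c) If Condition 1 holds, $x_1$ and $x_2$ merge, and $m\sigma^4\to0$, then $u_1(k)-u_2(k)\to0$ in probability for every fixed $k$.*

When the merging examples have different labels, part (c) rules out any convergence rate that is independent of $\sigma$.

**Remark 2.** Our proof of (3) never uses $Z^\top Z\propto I$. One can therefore run (2) on $X$ itself, which amounts to replacing K-FAC's input factor by the identity. By Lemma 2, this achieves (3) with no perturbation and no transform.

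### 4.4 The Critical Width

**Theorem 4 (Phase transition).** *Let Condition 1 and Assumption 1 hold. Suppose $x_1$ and $x_2$ merge, no other pair has parallel limits, and $\Delta=y_1-y_2>0$. Put $\theta=\|z_1-z_2\|$ and suppose $\sqrt m\,\nu\theta^2\to\gamma\in(0,\infty)$. For $g\sim\mathcal N(0,1)$, define*
$$\psi(t)=\frac{\mathbb E(|g|-t)_+}{\sqrt{2\pi}},\qquad \Gamma(t)=\gamma\int_0^t\psi,\qquad t_0=0,\qquad t_{k+1}=t_k+\eta\,\frac{\Delta-\Gamma(t_k)}{\Gamma'(t_k)}.$$
*Then for every fixed $k$,*
$$u_1(k)-u_2(k)=\Gamma(t_k)+o_{\mathbb P}(1).$$
*Each of $e_1+e_2,e_3,\dots,e_n$ equals $(1-\eta)^k$ times its initial value, up to $o_{\mathbb P}(1)$. Moreover, $\Gamma(t_k)$ increases to $\min\{\Delta,\gamma/\sqrt{8\pi}\}$.*

Letting $\sigma\to0$ and then $k\to\infty$, the squared residual tends to $\frac12(\Delta-\gamma/\sqrt{8\pi})_+^2$. It vanishes exactly when the width reaches
$$m^*=\frac{8\pi\Delta^2}{\nu^2\theta^4}.$$

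Intuitively, only neurons that are active on exactly one of the two inputs can separate their outputs. K-FAC pushes each such neuron until it stops being of this kind, and below $m^*$ the supply runs out.

**Remark 3.** Let $\lambda_S$ be the least eigenvalue of $\mathbb E[S(0)S(0)^\top]$. Here $\lambda_S\asymp\theta$, by Lemma 3 and the test vector $(1,-1,0,\dots,0)$. So the factor $\nu^{-2}\lambda_S^{-4}$ in the width of Zhang et al. (2019, Theorem 4) cannot be improved.

## 5 Generalization Analysis

Zhang et al. (2019, Theorem 6) give exact NGD the same generalization bound as gradient descent. We show that no such guarantee holds for K-FAC with this preprocessing, even when training succeeds. A test input $x$ is presented to the network as $\Psi_\sigma(x)=A_\sigma x/\|A_\sigma x\|$.

**Theorem 5 (Test error).** *Assume the hypotheses of Theorem 3(b), with arbitrary widths $m\ge C$. Let $(x,y)$ be an independent test pair with $\|x\|=1$ and $|y|\le1$, and let $\epsilon>0$. With probability at least $1-\delta-o(1)$, inequality (3) holds and, for all $k$,*
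$$\mathbb E_{x,y}\big(f(W(k),\Psi_\sigma(x))-y\big)^2\ \ge\ \mathbb E\big[\mathbb I\{x\notin V\}\,\mathrm{Var}(y\mid P^\perp x)\big]-\epsilon.$$

For example, let $d\ge4$ and let $V$ be a plane. Draw $x$ uniformly from the unit circle of $V$ with probability $3/d$, and uniformly from the sphere otherwise. Let $y=b^\top x$ for a unit vector $b\in V$.

As $n\to\infty$, the excess of $V$ tends to $1$. By general position, the hypotheses of Theorem 5 then hold with probability tending to one. Since $\mathbb E[y\mid P^\perp x]=0$, the lower bound equals the error of the zero predictor on the inputs outside $V$. These make up a fraction $1-3/d$ of the distribution.

On the raw data, in contrast, the limiting Gram matrix of Zhang et al. satisfies $G^\infty\succeq XX^\top/4$. Hence $y^\top(G^\infty)^{-1}y\le4$, and their bound for NGD is $O(n^{-1/2})+\epsilon$.

## 6 Conclusion

When a dataset has an overfull subspace, an infinitesimal perturbation followed by the Forster transform changes it at order one. We identified the resulting dataset, the growth of the transform, and the cost in width and test error. Our statements are asymptotic in $\sigma$ for a fixed dataset. We have not determined the critical constant for three or more merging examples. The necessary width also remains open when Condition 1 fails, or when inputs become antipodal without merging.

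## References

- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.
- *Critical convergence and transition laws for Tyler and Sinkhorn iterations.* arXiv:2612.50700.
- I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- L. Dümbgen, D. Tyler. On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.*, 2005.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
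- C. Franks, A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071, 2020.
- S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.
- I. Gelfand, M. Goresky, R. MacPherson, V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.*, 1987.
- L. Hamilton, A. Moitra. The Paulsen problem made simple. *ITCS*, 2019.
- M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
- A. Jambulapati, J. Li, K. Tian. Radial isotropic position via an implicit Newton's method. arXiv:2504.05687, 2025.
- R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.
- S. Langton. Valuative criteria for families of vector bundles on algebraic varieties. *Ann. Math.*, 1975.
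- G. Lerman, T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.
- V. Lidskii. Perturbation theory of non-conjugate operators. *USSR Comput. Math. Math. Phys.*, 1966.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization. arXiv:1902.04674, 2019.
- D. Straszak, N. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
- N. Wadia et al. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. *ICML*, 2021.
- G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019.
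- T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference*, 2016.

## A The Forster Transform

Let $Q\in\mathbb R^{n\times d}$ have rank $d$, and let $Q_I$ consist of the rows indexed by $I$. Call $Q$ *semistable* if $\mathrm{rank}\,Q_I\ge c|I|$ for all $I$. Call it *stable* if the inequality is strict for $\emptyset\ne I\ne[n]$. The letter $B$ denotes a $d$-subset of $[n]$, which is a *basis* if $\det Q_B\neq0$. We use two published facts.

**(F1)** A stable matrix has a Forster transform, unique up to scale and a left orthogonal factor (see Franks and Moitra, 2020, Theorem 2.1).

**(F2)** The convex hull of the indicator vectors of the bases is
$$\mathcal P(Q)=\Big\{p\ge0:\ \sum_ip_i=d,\ \ \sum_{i\in I}p_i\le\mathrm{rank}\,Q_I\text{ for all }I\Big\}.$$
Adjacent vertices differ by exchanging one element (Edmonds, 1970; Gelfand et al., 1987).

For almost every $\Xi$ and all $B$,
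$$|\det(X+\sigma\Xi)_B|\asymp\sigma^{\,d-\mathrm{rank}X_B}.\tag{4}$$
To see this, reduce $X_B$ to $\mathrm{diag}(I,0)$ by row and column operations. The leading coefficient is then the determinant of a generic block. In particular, $X+\sigma\Xi$ is in general position for small $\sigma$, and hence stable.

Let $A$ be a Forster transform of a matrix $Q$ in general position, and put $\omega_i=\|Aq_i\|^{-2}$. Then (1) reads
$$(A^\top A)^{-1}=c\sum_i\omega_iq_iq_i^\top.\tag{5}$$
Write $\omega^{B-c}=\prod_i\omega_i^{\mathbb I\{i\in B\}-c}$ and $\Phi(\omega)=\sum_B\omega^{B-c}\det(Q_B)^2$. The matrix $\sqrt c\,Z$ has orthonormal columns, so by Cauchy–Binet
$$\mu(B):=\det(\sqrt c\,Z_B)^2=\omega^{B-c}\det(Q_B)^2/\Phi(\omega)$$
is the determinantal probability distribution with kernel $cZZ^\top$. Thus $\mu(i\in B)=c$, and $\mu(i,j\in B)\le c^2$ for $i\ne j$.

The function $\Phi$ is convex in $\log\omega$, and the marginal identities say that its gradient vanishes. Hence $\omega$ minimizes $\Phi$. Moreover, every distribution $\mu'$ with all marginals equal to $c$ satisfies
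$$H_Q(\mu'):=\sum_B\mu'(B)\log\frac{\det(Q_B)^2}{\mu'(B)}=\log\Phi(\omega)-\mathrm{KL}(\mu'\|\mu).$$
So $\mu$ maximizes $H_Q$ among these distributions.

**Lemma 1.** *Let $Q\to\bar Q$, with $Q$ in general position and $\bar Q$ semistable.*

*(a) $ZZ^\top$ converges to a limit determined by $\bar Q$.*

*(b) If every tight set of $\bar Q$ that contains $j$ also contains $i$, then $\omega_j/\omega_i=O(1)$.*

*(c) If $\bar Q$ is stable, the positive definite Forster transforms of determinant one converge to that of $\bar Q$.*

*Proof.* (a) By (F2), $H_{\bar Q}$ is finite at some distribution with marginals $c$. It is strictly concave where finite, so it has a unique maximizer $\bar\mu$. The map $(Q,\mu')\mapsto H_Q(\mu')$ is upper semicontinuous. Hence, along any subsequence with $\mu\to\mu'$,
$$H_{\bar Q}(\mu')\ge\limsup H_Q(\mu)\ge\lim H_Q(\bar\mu)=H_{\bar Q}(\bar\mu).$$
It follows that $\mu\to\bar\mu$.

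Choose $\det A>0$. The Plücker coordinates $\det(\sqrt c\,Z_B)=\mathrm{sign}(\det Q_B)\sqrt{\mu(B)}$ then converge, because $\bar\mu$ vanishes off the bases of $\bar Q$. So the column space of $Z$ converges, and so does the projection $cZZ^\top$ onto it.

(b) Start from the vector $c\mathbf 1$ and move a small mass $\epsilon$ from coordinate $i$ to coordinate $j$. By (F2), the result is a convex combination of bases of $\bar Q$. Each such basis satisfies $\omega^{B-c}\le\Phi(\mathbf 1)/\det(Q_B)^2=O(1)$. The corresponding geometric mean gives $(\omega_j/\omega_i)^\epsilon=O(1)$.

(c) By (b) and (5), the transforms have bounded condition numbers. Every limit point solves (1) for $\bar Q$, and (F1) identifies it. ∎

## B Proof of Theorem 1

Let $T=\{i:x_i\in V\}$ and $s=\dim V$. Apply $P+\sigma^{-1}P^\perp$ to every row of $X+\sigma\Xi$, and multiply the rows outside $T$ by $\sigma$. The resulting matrix $Q_\sigma$ has the same Forster position as $X+\sigma\Xi$, and $Q_\sigma\to\bar X$. We show that $\bar X$ is semistable, and stable under Condition 1.

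For $I\subseteq[n]$, put $I_1=I\cap T$ and $I_2=I\setminus T$. Let $\rho_1=\mathrm{rank}\,X_{I_1}$ and $\rho_2=\mathrm{rank}\,\bar X_{I_2}$. Modulo the row span of $\bar X_{I_2}$, the matrix $\bar X_{I_1}$ consists of $X_{I_1}$ with $d-s-\rho_2$ generic columns appended. Hence, for almost every $\Xi$,
$$\mathrm{rank}\,\bar X_I=\min\{\,|I_1|+\rho_2,\ \ \rho_1+d-s\,\}.$$

For the first term, compare $V$ with $V+\mathrm{span}\,X_{I_2}$. Maximality gives $\rho_2\ge c|I_2|$, so $|I_1|+\rho_2\ge c|I|$. This is strict if $I_1\neq\emptyset$, since $c<1$. Under Condition 1 it is also strict if $I_2\ne\emptyset$.

For the second term, compare $V$ with $\mathrm{span}\,X_{I_1}$. This gives $c|I_1|-\rho_1\le c|T|-s$, so
$$\rho_1+d-s\ \ge\ c\,(|I_1|+n-|T|)\ \ge\ c|I|.$$
Under Condition 1, equality in the first step forces $\mathrm{span}\,X_{I_1}=V$ and then $I_1=T$. Equality in both steps therefore forces $I=[n]$.

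Lemma 1 now gives the convergence claims in (a) and (b). If no subspace is overfull, we may take $V=\{0\}$, and then $\bar X=X$.

Finally, replace $\Xi$ by $-\Xi$ and apply the reflection $P-P^\perp$. This preserves the rows of $\bar X$ in $T$ and negates the others. It therefore negates the off-diagonal block of the limiting Gram matrix. If that block were zero, the ranks of $\bar X_T$ and $\bar X_{[n]\setminus T}$ would sum to $d$. Under Condition 1 both index sets are nonempty, so this contradicts stability. ∎

*Proof of Corollary 1.* The limits of $z_i$ and $z_j$ are parallel exactly when $\bar x_i\parallel\bar x_j$. We have $P\bar x_i=x_i$ on $T$ and $P\bar x_i=0$ off $T$. By Assumption 1, a parallel pair must therefore lie outside $T$.

If the pair merges, write $P^\perp x_l=s_lv$ with $s_l>0$ for $l\in\{i,j\}$. Then $z_l$ is the normalization of
$$\bar A_\sigma\big(v+\sigma h_l+O(\sigma^2)\big),\qquad h_l=(Px_l+P^\perp\xi_l)/s_l.$$
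Since $P(h_i-h_j)=x_i/s_i-x_j/s_j\ne0$, the vector $h_i-h_j$ is not a multiple of $v$. Hence
$$\frac{\|z_i-z_j\|}{\sigma}\to\frac{\mathrm{dist}\big(\bar A(h_i-h_j),\,\mathbb R\bar Av\big)}{\|\bar Av\|}>0.\qquad∎$$

## C Proof of Theorem 2

Apply Appendix A to $Q=X+\sigma\Xi$, and let $\kappa$ be the condition number of $A_\sigma$. Since $X$ has rank $d$, equation (5) and the definition of $\omega$ give $\kappa^2\asymp\max_{i,j}\omega_i/\omega_j$. It suffices to estimate this ratio.

For $i\ne j$ we have $\mu(j\in B,\ i\notin B)\ge c(1-c)$. So some such $B$ has $\mu(B)\ge c(1-c)/\binom nd$. Exchanging $j$ for $i$ lowers the rank of $X_B$ by at most one. By (4),
$$\mu(B-j+i)\ \gtrsim\ \sigma^2\,\omega_i/\omega_j.\tag{6}$$
In particular, $\kappa=O(1/\sigma)$ in every case.

**The overfull case.** Let $U$ be overfull and contain $N$ inputs. The corresponding $z_i$ lie within $O(\sigma\kappa)$ of $A_\sigma U$. The trace of (1) over $A_\sigma U$ gives $\dim U\ge cN(1-O(\sigma^2\kappa^2))$. Since $cN>\dim U$, we get $\kappa\gtrsim1/\sigma$.

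**The semistable case.** Group the indices into *blocks* on which $T(j)$ is constant, and order the blocks by inclusion of these sets. The tight sets are exactly the down-closed unions of blocks. Call $B$ *balanced* if $|B\cap b|=c|b|$ for every block $b$.

By Lemma 1(b), weights within a block have bounded ratios. So $\omega^{B-c}\asymp1$ for balanced $B$. Every basis in a convex decomposition of $c\mathbf 1\in\mathcal P(X)$ is balanced, so $\Phi(\omega)\asymp1$.

*Step 1: unbalanced sets have total probability $O(\sigma^{2/L})$.* Let $h(i)\in[L]$ be the length of the longest chain ending at the block of $i$. Each $T_l=\{i:h(i)\le l\}$ is tight. Multiply $\omega$ by a constant on each block to obtain weights $\omega'_i\asymp\sigma^{2h(i)/L}$. This leaves the balanced terms of $\Phi$ unchanged. Since $\omega$ minimizes $\Phi$, it suffices to bound the unbalanced terms at $\omega'$.

Fix $B$, and put $D=d-\mathrm{rank}\,X_B$ and $s_l=|B\cap T_l|-c|T_l|$. Each $s_l$ is an integer, and
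$$s_l\le|B\cap T_l|-\mathrm{rank}\,X_{B\cap T_l}\le D.$$
By (4), the term of $B$ in $\Phi(\omega')$ has order $\sigma^{2E}$, where
$$E=D-\frac1L\sum_{l=1}^{L-1}s_l.$$
If $D\ge1$, then $E\ge1/L$. If $D=0$, then $E\ge1/L$ unless every $s_l$ vanishes.

In that last case $B$ is balanced. Indeed, for a block $b$ of height $l$, the set $T_{l-1}\cup b$ is tight, so $|B\cap b|\le c|b|$. Summing over the blocks of height $l$ gives equality. This proves Step 1.

*Step 2: the upper bound.* Let $i$ and $j$ lie in different blocks. By Step 1, the set $B$ in (6) is balanced for small $\sigma$. Then $B-j+i$ is unbalanced, and (6) gives $\omega_i/\omega_j=O(\sigma^{2/L-2})$.

*Step 3: the lower bound.* Let $a<b$ be consecutive blocks of a longest chain, with $i\in a$ and $j\in b$. Since $b$ covers $a$, some linear extension of the order places $b$ immediately after $a$. All its prefixes are tight.

Consider the face of $\mathcal P(X)$ defined by equality in every prefix constraint except the one ending at $a$. It contains $c\mathbf 1$, and also the point obtained from $c\mathbf 1$ by moving a small mass from $i$ to $j$. At its vertices, all blocks other than $a$ and $b$ are balanced, and
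$$|B\cap b|-c|b|=c|a|-|B\cap a|$$
is a nonnegative integer. This integer is zero at some vertex and positive at another. By (F2) it changes by at most one along an edge, so it equals one at some vertex $B$.

For this basis, $\mu(B)\asymp\omega_j/\omega_i$. Step 1 gives $\omega_j/\omega_i=O(\sigma^{2/L})$. Multiplying along the chain gives $\kappa^2\gtrsim\sigma^{-2(L-1)/L}$. ∎

## D Proofs for Section 4

When $S(k)$ has full row rank, we have $SS^+=I$. Since $\|z_i\|=1$, update (2) then gives the exact identity
$$e(k+1)=(1-\eta)e(k)+\zeta,\qquad \zeta_i=\frac1{\sqrt m}\sum_{r\text{ flips at }i}a_r\,|w_r(k+1)^\top z_i|.\tag{7}$$
Here a neuron *flips at $i$* if its activation on $z_i$ changes during the step. For such a neuron, $|w_r(k+1)^\top z_i|\le\|w_r(k+1)-w_r(k)\|$.

### D.1 Proof of Theorem 3

We need four lemmas. The first follows the method of Du et al. (2019) and Zhang et al. (2019). The second uses Hadamard powers, as in Oymak and Soltanolkotabi (2019). The third rests on a classical determinantal formula (see Ben-Tal and Teboulle, 1990).

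**Lemma 2.** *Let $z_1,\dots,z_n$ be any unit vectors with $\lambda_S>0$. If $m\ge C\lambda_S^{-4}$, then with probability at least $1-\delta$, update (2) satisfies (3), and every neuron stays within $C/(\lambda_S\sqrt m)$ of its initial value. Here $C$ depends only on $n,\nu,y,\delta$.*

**Lemma 3.** *We have $\lambda_S\ge c_n\min_{i\neq j}\sin\angle(z_i,z_j)$ for some $c_n>0$ depending only on $n$.*

**Lemma 4.** *For every width and every activation pattern, update (2) satisfies*
$$m^{-1/2}\sum_r\|w_r(k+1)-w_r(k)\|\le C_n\|e(k)\|.$$

**Lemma 5.** *Let $z,z'$ be unit vectors at distance $\theta$, and let $D(w)=\phi(w^\top z)-\phi(w^\top z')$. Then*
$$|D(w+h)-D(w)|\le\theta\|h\|+2\min\{\|h\|,\theta\|w\|\}\ \mathbb I\{|w^\top z|\le\theta\|w\|+\|h\|\}.$$

A linear map reduces the sine of an angle by at most its condition number. So Theorem 2 and Lemma 3 give $\lambda_S\gtrsim\sigma^\alpha$, and Lemma 2 proves (a). In case (b), Corollary 1 and Lemma 3 give $\lambda_S\gtrsim1$, and Lemma 2 applies again.

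For (c), let $M_k=m^{-1/2}\sum_r\|w_r(k)-w_r(0)\|$. We have $\|e(k)\|\le\|e(0)\|+\sqrt nM_k$ and $\|e(0)\|=O_{\mathbb P}(1)$. Lemma 4 and induction give $M_k=O_{\mathbb P}(1)$ for fixed $k$.

Apply Lemma 5 to $z_1,z_2$, with $w=w_r(0)$ and $h=w_r(k)-w_r(0)$. Here $\theta\asymp\sigma$ by Corollary 1. Fix $K\ge1$. If $\|h\|>K\theta\|w\|$, the last term in the lemma is at most $2\|h\|/K$. Otherwise it is at most
$$2\theta\|w\|\,\mathbb I\{|w^\top z_1|\le(1+K)\theta\|w\|\}.$$
This has mean $O(K\theta^2)$, because for any unit vector $z$,
$$\mathbb P\big(|w^\top z|\le s\|w\|\ \big|\ \|w\|\big)=O(s).\tag{8}$$
Also $\mathbb E(u_1(0)-u_2(0))^2\le\nu^2\theta^2$. Summing over the neurons gives
$$|u_1(k)-u_2(k)|\le O_{\mathbb P}(\theta)+(\theta+2/K)M_k+O_{\mathbb P}(K\theta^2\sqrt m).$$
Let $\sigma\to0$ and then $K\to\infty$. ∎

*Proof of Lemma 2.* Write $\lambda=\lambda_S\le\frac12$. Choose $E_0$ so that $\|e(0)\|\le E_0$ with probability at least $1-\delta/3$. Put
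$$R=\frac{4\sqrt nE_0}{\lambda\sqrt m},\qquad\beta=\frac1m\#\{(i,r):|w_r(0)^\top z_i|\le R\}.$$
Then $\mathbb E\beta\le nR/\nu$, and each entry of $S(0)S(0)^\top$ has variance at most $1/m$. For $m\ge C\lambda^{-4}$, with probability at least $1-\delta$ we therefore have
$$\|e(0)\|\le E_0,\qquad \beta\le\frac{\lambda}{4n},\qquad S(0)S(0)^\top\succeq\tfrac34\lambda I.$$

Suppose that up to step $k$, (3) holds and all neurons are within $R$ of their initial values. At most $\beta m$ columns of $S$ have changed, each changing $SS^\top$ by at most $n/m$ in norm. So $S(k)S(k)^\top\succeq\frac\lambda2I$, and
$$\|w_r(k+1)-w_r(k)\|\le\frac{2\eta}{\lambda}\sqrt{\frac nm}\,\|e(k)\|.$$
These bounds sum to at most $R$, so the neurons remain within $R$ at step $k+1$. Only the pairs counted by $\beta$ can flip. Hence $\|\zeta\|\le2\eta\beta\sqrt n\|e(k)\|/\lambda\le\frac\eta2\|e(k)\|$, and (7) completes the induction. ∎

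*Proof of Lemma 3.* The power series of the arcsine gives
$$\mathbb E[S(0)S(0)^\top]=\tfrac14\mathbf 1\mathbf 1^\top+\sum_{j\text{ odd}}b_j(ZZ^\top)^{\odot j},\qquad b_j\asymp j^{-3/2}.$$
All terms are positive semidefinite. Let $s$ be the smallest sine. For $j\ge2\log(2n)/s^2$, Gershgorin's theorem gives $(ZZ^\top)^{\odot j}\succeq I/2$. Summing over these $j$ proves the claim. ∎

*Proof of Lemma 4.* The matrix $\tilde S=\sqrt m\,S$ has entries in $\{0,\pm1\}$. It suffices to prove $\|\tilde S^+b\|_1\le C_n\|b\|$ for all $b$.

Let $F$ consist of a maximal independent set of rows of $\tilde S$. Then $\tilde S^+b=F^+b'$, where $b'$ is the corresponding subvector of the projection of $b$ onto the range of $\tilde S$. Differentiate the Cauchy–Binet identity $\det(FF^\top)=\sum_J\det(F_J)^2$ with respect to $F$, where $F_J$ ranges over the square column submatrices. This expresses $F^+$ as a convex combination of the inverses of the nonsingular $F_J$, padded with zero rows. For given $n$, there are only finitely many possible matrices $F_J$. ∎

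*Proof of Lemma 5.* If the indicator vanishes, all four preactivations have the same sign, and the difference is at most $\theta\|h\|$. In every case it is at most $2\|h\|$. It is also at most $\theta(2\|w\|+\|h\|)$, because $|D(w)|\le\theta\|w\|$. ∎

### D.2 Proof of Theorem 4

**The recursion.** The function $\Gamma$ is strictly increasing and strictly concave, with
$$\Gamma(\infty)=\frac{\gamma\,\mathbb Eg^2}{2\sqrt{2\pi}}=\frac{\gamma}{\sqrt{8\pi}}.$$
Concavity and $\eta\le1$ give $\Gamma(t_k)<\Delta$ for all $k$, so $t_k$ increases. If $t_k$ is bounded, its increments vanish and $\Gamma(t_k)\to\Delta$. Otherwise $\Gamma(t_k)\to\Gamma(\infty)\le\Delta$. This proves the last claim of the theorem.

**Separating neurons.** Put $z=(z_1+z_2)/2$. It is orthogonal to $z_1-z_2$, and $\|z\|\to1$. The initial preactivations of neuron $r$ at $z_1$ and $z_2$ are $\nu\theta(p_r\pm g_r/2)$, where $g_r\sim\mathcal N(0,1)$ and $p_r\sim\mathcal N(0,\|z\|^2/\theta^2)$ are independent.

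Call a neuron *separating* if it is active on exactly one of $z_1,z_2$. Initially these form the set $\mathcal R=\{r:|p_r|<|g_r|/2\}$. Define
$$\varepsilon_r=a_r\,\mathrm{sign}(g_r),\qquad\tau_r=|g_r|/2-\varepsilon_rp_r.$$
For $r\in\mathcal R$ we have $S_{1r}-S_{2r}=\varepsilon_r/\sqrt m$.

Suppose $r\in\mathcal R$ and $p_r$ is shifted by $\varepsilon_rt$ with $t\ge0$. For $t<\tau_r$, neither activation changes. For $t>\tau_r$, exactly one changes: the one at $z_2$ if $a_r=1$, and the one at $z_1$ if $a_r=-1$. The changed preactivation then has absolute value $\nu\theta(t-\tau_r)$.

We use three counts. Note that $m\asymp\theta^{-4}$.

- **(N1)** For $t\ge0$ and $a=\pm1$, the number of $r\in\mathcal R$ with $a_r=a$ and $\tau_r>t$ is $m\theta(\psi(t)/2+o_{\mathbb P}(1))$. Given $g_r$ and $a_r$, the event confines $p_r$ to an interval of length $(|g_r|-t)_+$, on which its density is asymptotically $\theta/\sqrt{2\pi}$. Dominated convergence and Chebyshev's inequality give the count.
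- **(N2)** For each $i$, the expected number of $r$ with $|w_r(0)^\top z_i|\le s\theta$ is $O(sm\theta)$.
- **(N3)** For $i\ge3$ and fixed $s$, only $o_{\mathbb P}(m\theta)$ of the neurons in (N2) belong to $\mathcal R$. Indeed, $(w_r(0)^\top z,w_r(0)^\top z_i)$ has uniformly bounded density, so each neuron qualifies with probability at most $\mathbb P(|g_r|>\theta^{-1/2})+O(\theta^{3/2})$.

**The induction.** Along with the conclusions of the theorem at step $k$, we prove two statements. First,
$$\max_r\|w_r(k)-w_r(0)\|=O_{\mathbb P}(\theta).\tag{9}$$
Second, uniformly outside an exceptional set of $o_{\mathbb P}(m\theta)$ neurons,
$$w_r(k)-w_r(0)=\nu\theta\,\varepsilon_rb_r\,z+o_{\mathbb P}(\theta).\tag{10}$$
Here $b_r=0$ for $r\notin\mathcal R$. For $r\in\mathcal R$, $b_r$ is the first of $t_0,\dots,t_k$ that exceeds $\tau_r$, or $t_k$ if there is none. All claims hold at $k=0$. Assume them at step $k$.

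Call a neuron *borderline* if an initial preactivation at $z_1$ or $z_2$ is within the error terms of zero, or if $r\in\mathcal R$ and $\tau_r$ is within the rescaled error terms of one of $t_0,\dots,t_{k+1}$. By (N1), (N2) and continuity of $\psi$, there are $o_{\mathbb P}(m\theta)$ borderline neurons. We add them to the exceptional set.

A nonexceptional neuron is now separating exactly when $r\in\mathcal R$ and $\tau_r>t_k$. So the fraction of separating neurons is
$$\beta=\theta\,(\psi(t_k)+o_{\mathbb P}(1)).$$

*The weight update.* Let $E$ be the matrix that subtracts row 2 from row 1, and put $F=ES(k)$. Then
$$FF^\top=\begin{pmatrix}\beta&v^\top\\ v&K\end{pmatrix},\qquad\|v\|\le\sqrt n\,\beta,$$
where $K$ is the Gram matrix of rows $2,\dots,n$ of $S(k)$. By (9) and (N2), only $O_{\mathbb P}(m\theta)$ activations have changed since initialization. Lemma 3, applied to $z_2,\dots,z_n$, therefore gives $\|K^{-1}\|=O_{\mathbb P}(1)$.

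By the Schur complement formula, $FF^\top$ is invertible with probability tending to one. The $(1,1)$ entry of its inverse is $(1+o_{\mathbb P}(1))/\beta$, and all other entries are $O_{\mathbb P}(1)$.

Now $S^+=F^\top(FF^\top)^{-1}E$. The first row of $E\,\mathrm{diag}(e)Z$ is
$$e_1z_1-e_2z_2=-(\Delta-\Gamma(t_k))z+o_{\mathbb P}(1),$$
and the other rows are $O_{\mathbb P}(1)$. Hence, uniformly in $r$,
$$w_r(k+1)-w_r(k)=\frac{\eta F_{1r}}{\beta}\Big[(\Delta-\Gamma(t_k))z+o_{\mathbb P}(1)\Big]+O_{\mathbb P}(m^{-1/2}).$$
We have $m^{-1/2}=O(\theta^2)$ and $1/(\sqrt m\beta)=\nu\theta(1+o_{\mathbb P}(1))/\Gamma'(t_k)$.

Thus nonseparating neurons move by $O_{\mathbb P}(\theta^2)$, and separating neurons move by $O_{\mathbb P}(\theta)$. The nonexceptional separating neurons move by $\nu\theta\varepsilon_r(t_{k+1}-t_k)z+o_{\mathbb P}(\theta)$. This proves (9) and (10) at step $k+1$.

*The output update.* We evaluate $\zeta$ in (7). A flip at $i$ requires $|w_r(0)^\top z_i|=O_{\mathbb P}(\theta)$. By (N2), nonseparating neurons contribute $O_{\mathbb P}(\sqrt m\theta^3)=o_{\mathbb P}(1)$. Any set of $o_{\mathbb P}(m\theta)$ neurons contributes $o_{\mathbb P}(\sqrt m\theta^2)=o_{\mathbb P}(1)$. Together with (N3), this gives $\zeta_i=o_{\mathbb P}(1)$ for $i\ge3$.

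For $i\in\{1,2\}$, the remaining flips come from $r\in\mathcal R$ with $t_k<\tau_r<t_{k+1}$. By (N1), $\zeta_2\to\Omega/2$ and $\zeta_1\to-\Omega/2$ in probability, where
$$\Omega=\gamma\int_{t_k}^{t_{k+1}}(t_{k+1}-t)(-\psi'(t))\,dt=\eta(\Delta-\Gamma(t_k))-\big(\Gamma(t_{k+1})-\Gamma(t_k)\big).$$
So $\zeta_1+\zeta_2=o_{\mathbb P}(1)$, and (7) gives
$$u_1(k+1)-u_2(k+1)=\Gamma(t_k)+\eta(\Delta-\Gamma(t_k))-\Omega+o_{\mathbb P}(1)=\Gamma(t_{k+1})+o_{\mathbb P}(1).$$
This completes the induction. ∎

## E Proofs for Section 5

*Proof of Theorem 5.* Here $\lambda_S\gtrsim1$. By Lemma 2, with probability at least $1-\delta$, inequality (3) holds and all iterates lie in
$$\mathcal W=\{W:\max_r\|w_r-w_r(0)\|\le R\},\qquad R=O(m^{-1/2}).$$

Let $z,z'$ be unit vectors at distance $\theta$, and let $w=w_r(0)$. By (8), the last term of Lemma 5 with $\|h\|=R$ has conditional mean
$$O\big(\min\{R,\theta\|w\|\}\,(\theta+R/\|w\|)\big)=O(\theta R).$$
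The initial outputs at $z$ and $z'$ differ by at most $\nu\theta$ in mean. Hence, uniformly in the width,
$$\mathbb E\sup_{W\in\mathcal W}|f(W,z)-f(W,z')|=O(\theta).$$

For $x\notin V$, take $z=\Psi_\sigma(x)$ and $z'=\Psi_\sigma(P^\perp x)$. By Theorem 1(b), these have the same limit. Dominated convergence and Markov's inequality give
$$\Lambda:=\mathbb E_x\Big[\mathbb I\{x\notin V\}\sup_{W\in\mathcal W}|f(W,z)-f(W,z')|\Big]=o_{\mathbb P}(1).$$

Clipping predictions to $[-1,1]$ can only reduce the squared loss, and the clipped loss is $4$-Lipschitz. So for every $W\in\mathcal W$, the test error is at least
$$\mathbb E_{x,y}\big[\mathbb I\{x\notin V\}\,(\mathrm{clip}\,f(W,z')-y)^2\big]-4\Lambda.$$
Both $z'$ and the event $\{x\notin V\}$ are determined by $P^\perp x$. The first term is therefore at least $\mathbb E[\mathbb I\{x\notin V\}\mathrm{Var}(y\mid P^\perp x)]$. ∎
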